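# Storing wide groups of neurons without spurious permitted sets in symmetric ring networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Hahnloser and Seung showed that lateral inhibition can store the groups of $d$ contiguous neurons in a ring of $N$, with no spurious permitted sets, provided that $d<N/3+1$. We determine, up to an additive constant, how far any symmetric weights on these $N$ neurons can improve this bound. Lateral inhibition with three synaptic values stores every width $d\le (N+1)/2$. Conversely, there is an absolute constant $\Delta$ such that no symmetric threshold-linear network, whatever its excitatory and inhibitory weights, stores a width in the range $N/2+\Delta\le d\le N-2$. The constant comes from Ramsey's theorem and is very large. The gain from one third to one half requires breaking the rotation symmetry of the ring. For globally stable symmetric networks with rotation-invariant weights, large $N$ and $d\le N-2$, the original bound is optimal to within two neurons.

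---

A threshold-linear network can hold memories as permitted sets, which are the sets of neurons that some input can coactivate at a stable steady state [1]. Xie, Hahnloser and Seung [2, 3] made prescribed groups permitted by deleting the inhibition within each group. Their rule may also create spurious permitted sets, which lie in no group, and they asked whether some general method avoids these. Their main example is a ring whose groups are the arcs of a fixed width, in the spirit of models of orientation tuning [4]. There the rule works for arcs of up to a third of the ring.

Curto, Degeratu and Itskov [5] later allowed heterogeneous synapses and described the resulting permitted sets by distance geometry. They expected some families of groups to be beyond the reach of all symmetric networks, but knew of no example. For the related problem in which the sign of every principal minor is prescribed, Boege, Selover and Zubkov [6] showed by counting that almost all admissible patterns are unrealizable. Counting cannot decide the case of the ring, which has only $N$ groups and about $N^2/2$ adjustable weights.

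In this paper we show that the limit for symmetric ring networks is one half, apart from the exceptional widths $N-1$ and $N$. Thus the example of [2] itself gives a negative answer to its question for symmetric networks on the given neurons. The construction is short, and most of the paper is devoted to the impossibility proof. That proof must cover weights on arbitrarily many scales, so it works with the geometry of unstable modes and makes no estimate of the weights.

## 1 Basic definitions

The neurons are the integers modulo $N$, and their activities obey

$$\dot x+x=[b+Wx]^+ . \tag{1}$$

The constant input $b$ may have components of either sign. A set of neurons is *permitted* if it is the support of an asymptotically stable steady state for some $b$, and *forbidden* otherwise. Put

$$K=I-W,\qquad Q(x,y)=x^TKy,\qquad Q(x)=Q(x,x).$$

Except in the last example of Section 5, $W$ is symmetric. We use two results of Hahnloser, Seung and Slotine [1] for this case.

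- A set $S$ is permitted if and only if the principal submatrix $K_S$ is positive definite. In particular, subsets of permitted sets are permitted.
- The network is *globally stable*, meaning that for every input it has a nonempty, globally asymptotically stable set of steady states, if and only if $Q(x)>0$ for all nonzero $x\ge0$.

The *groups of width $d$* are the arcs of $d$ contiguous neurons. The *width* of a set is the size of the smallest arc containing it.

**Definition 1** *A network* stores width $d$ *if its permitted sets are exactly the groups of width $d$ and their subsets.*

The *steps* of a nonempty set are the clockwise distances from each of its members to the next. They sum to $N$, and the width of the set is $N+1$ minus its largest step. Throughout, we write

$$g=N-d .$$

A set lies in a group if and only if it has a step of at least $g+1$, that is, if and only if it misses $g$ consecutive neurons.

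Call a vector $x$ *negative* if $Q(x)<0$. For small $\eta>0$, replacing $K$ by $K-\eta I$ leaves the permitted sets unchanged and preserves global stability. In the impossibility proofs we therefore assume that **every forbidden set supports a negative vector**.

## 2 Groups of up to half the ring

Call the link between neurons $N-1$ and $0$ the *seam*. Let $J_{ii}=0$, and for $i\ne j$ let

$$J_{ij}=\begin{cases}2&\text{if no group contains both } i \text{ and } j,\\ 0&\text{if some group does, and the shorter arc between them crosses the seam,}\\ 3/4&\text{otherwise.}\end{cases} \tag{2}$$

As in the encoding rule of [5], coactivation lowers an inhibitory synapse to a value fixed in advance.

**Theorem 1** *If $1\le d\le (N+1)/2$ and $\alpha<1$, the network $W=\alpha I-(1-\alpha)J$ is globally stable and stores width $d$.*

**Proof:** The matrix $K=(1-\alpha)(I+J)$ is nonnegative with positive diagonal, which gives global stability.

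Two neurons of a group are at distance at most $d-1<N/2$, and the shorter arc between them lies in that group. The seam divides a group into at most two parts. On the group, $I+J$ is therefore block diagonal with blocks $\frac14I+\frac34 11^T$, so the group is permitted.

Conversely, let $S$ be permitted, with $|S|\ge2$. A pair with $J_{ij}=2$ is forbidden, so any two members of $S$ are at distance at most $d-1$. If $S$ has a step $e\ge N/2$, the ends of that step are at distance $N-e\le d-1$. Then $e\ge g+1$, and $S$ lies in a group.

Suppose instead that all steps are less than $N/2$. Pick $u\in S$. The point opposite $u$ is not in $S$, so let $v,w$ be the members of $S$ just before and after that point. Then $u,v,w$ are distinct, and the three steps of $\{u,v,w\}$ are less than $N/2$. Exactly one of these steps crosses the seam. On this triple, $I+J$ has off-diagonal values $\frac34,\frac34,0$, and hence the eigenvalue $1-\frac34\sqrt2<0$. This contradicts the assumption that $S$ is permitted. ∎

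## 3 Groups wider than half the ring

The next theorem is the main result. It assumes nothing about the signs or sizes of the weights, and it does not assume global stability.

**Theorem 2** *There is an absolute constant $\Delta$ such that the following hold for every symmetric network on a ring of $N$ neurons.*

1. *The network does not store any width $d$ with $N/2+\Delta\le d\le N-2$.*

2. *If $d>N/2$ and all groups of width $d$ are permitted, then some permitted set has width at least*
$$d+\left\lfloor \min(d-N/2,\;N-d)/\Delta\right\rfloor .$$

The second statement shows that the failure is not confined to the ends of the arcs. If $d/N$ is a fixed number in $(\frac12,1)$ and $N$ is large, some permitted set is too wide by a fixed fraction of the ring.

The proof uses four lemmas. The first describes forbidden sets with a single unstable mode.

**Definition 2** *A forbidden set is* critical *if deleting some one neuron from it leaves a permitted set.*

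Let $T$ be critical, and consider vectors supported in $T$. The form $Q$ is positive definite on a hyperplane and takes a negative value, so it has signature $(|T|-1,1)$. A *center* is a vector $p$ with $Q(p)=-1$. The form is positive definite on the $Q$-orthogonal complement $p^\perp$, where we write $|v|=\sqrt{Q(v)}$. Every negative vector has exactly one multiple of the form

$$p+v,\qquad v\in p^\perp,\quad |v|<1 .$$

We call this multiple *normalized*, and call $|v|$ its *radius*. Convex combinations of normalized vectors are normalized. Any two negative vectors $x,x'$ satisfy $Q(x,x')\neq0$, since $Q(p+v,p+v')=-1+Q(v,v')<0$.

This is the Klein model of hyperbolic space. The center in the first part of the next lemma is a version of the conformal barycenter of Douady and Earle [7].

**Lemma 1** *Let $T$ be critical, and let all vectors be supported in $T$.*

1. *Given finitely many negative vectors, there is a center $p$ for which their normalized multiples have average $p$.*

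2. *Let $x,x'$ be normalized with radius at most $r<1$, and put $H=(1+r)/(1-r)$. If $Q(x-\theta x')\ge0$, then $1/H\le\theta\le H$.*

**Proof:** For the first part, normalize the vectors as $x_t=p_0+v_t$ with respect to any center $p_0$. Consider the centers $p=\sqrt{1+|y|^2}\,p_0+y$ with $y\in p_0^\perp$. We have $-Q(p,x_t)\ge(1-|v_t|)\sqrt{1+|y|^2}$, so $\sum_t\log(-Q(p,x_t))$ attains a minimum. At the minimum its derivative along $p^\perp$ vanishes. Hence $\sum_t x_t/(-Q(p,x_t))$ is orthogonal to $p^\perp$, and so is a multiple of $p$. The summands are the normalized multiples with respect to $p$, so their average is $p$.

For the second part, write $x=p+v$ and $x'=p+v'$. The hypothesis gives $|1-\theta|\le|v-\theta v'|\le r(1+|\theta|)$. This forces $\theta>0$, and then $1/H\le\theta\le H$. ∎

This already rules out groups that cover almost the whole ring, with an explicit constant.

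**Lemma 2** *If $g\ge2$ and $N\ge73(g+3)$, no symmetric network stores width $N-g$.*

**Proof:** Suppose that one does. Lay out 72 consecutive blocks of $g+3$ neurons, and number the positions in each block $0,\dots,g+2$. Let $z$ be the neuron after the last block. Let $F$ consist of position $g+2$ of each block, together with all neurons outside the blocks except $z+1,\dots,z+g-1$. In each block consider the three pairs

$$P_1=\{0,g\},\qquad P_2=\{1,g\},\qquad P_3=\{1,g+1\}.$$

For $\sigma\in\{1,2,3\}^{72}$, let $S_\sigma$ consist of $F$ and the pair $P_{\sigma_t}$ in block $t$, for every $t$. All steps of $S_\sigma$ are at most $g$, so it supports a negative vector. The union of the sets $S_\sigma$ is critical, because deleting $z$ creates a step of $g+1$. By Lemma 1, we can normalize the negative vectors as $p+v_\sigma$ so that $\mathbb E\,v_\sigma=0$ for uniformly random $\sigma$.

Mean-zero functions of different coordinates $\sigma_t$ are orthogonal. Bessel's inequality therefore gives

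$$\sum_{t=1}^{72}\mathbb E\,\big|\mathbb E[v_\sigma\mid\sigma_t]\big|^2\le\mathbb E|v_\sigma|^2<1 .$$

So for some block $t$, the vectors $w_e=\mathbb E[v_\sigma\mid\sigma_t=e]$ satisfy $|w_1|^2+|w_2|^2+|w_3|^2\le\frac1{24}$. Since they sum to zero, each has $|w_e|^2\le\frac23\cdot\frac1{24}=\frac1{36}$. Thus $x_e=p+w_e$ has radius at most $\frac16$, which corresponds to $H=\frac75$.

Among positions $0,\dots,g+1$ of block $t$, the vector $x_e$ vanishes outside $P_e$. A negative vector cannot vanish on $g$ consecutive neurons, so $x_1(g)\neq0$ and $x_3(1)\ne0$. Put $\theta=x_2(g)/x_1(g)$ and $\theta'=x_2(1)/x_3(1)$. Then

- $x_2-\theta x_1$ vanishes on positions $2,\dots,g+1$;
- $x_2-\theta'x_3$ vanishes on positions $0,\dots,g-1$;
- $x_2-\theta x_1-\theta'x_3$ vanishes on positions $1,\dots,g$.

All three vectors have $Q\ge0$. By Lemma 1, the first two give $\theta,\theta'\ge\frac57$. Applying the lemma to the third, with $x'=(\theta x_1+\theta'x_3)/(\theta+\theta')$, gives $\theta+\theta'\le\frac75$. But $\frac{10}7>\frac75$. ∎

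When $d$ is close to $N/2$, the ring has room for only two disjoint gaps of $g$ neurons. We compensate by letting each gap slide through many positions. One sliding gap involves neurons $a_1,\dots,a_n$ near its beginning and $a'_1,\dots,a'_n$ near its end, and the pair $a_i,a'_j$ closes the gap exactly when $j<i$.

The next lemma says that the corresponding negative vectors cannot all stay near one center. Its averaging step is a standard one, related to the stability of Hilbert space in the sense of Krivine and Maurey [8]. We use Ramsey's theorem [9] in the following form. For any $k$, $c$ and $m$, if the $k$-subsets of a large enough set are colored with $c$ colors, then some $m$-subset has all its $k$-subsets of one color.

**Lemma 3** *For every $r\in(0,1)$ there is an integer $n(r)$ such that the following situation is impossible for $n\ge n(r)$.*

- *A critical set $T$ contains distinct neurons $a_1,\dots,a_n,a'_1,\dots,a'_n$.*
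- *For each $t\in\{1,\dots,n\}$, deleting from $T$ all $a_i$ with $i>t$ and all $a'_j$ with $j<t$ leaves a permitted set.*
- *For a single center $p$ and all $j<i$, there are normalized vectors $x_{ij}$ supported in $T$, of radius at most $r$, that vanish on all of these $2n$ neurons except possibly $a_i$ and $a'_j$.*

**Proof:** Say that a vector supported in $T$ is *cut at $t$* if it vanishes on all $a_i$ with $i>t$ and all $a'_j$ with $j<t$. Such a vector has $Q\ge0$. We will construct a cut vector that is negative.

Let $\lambda_{ij}$ and $\mu_{ij}$ be the components of $x_{ij}$ at $a_i$ and $a'_j$. Both are nonzero, since otherwise $x_{ij}$ would be cut at $1$ or at $n$. The vector $x_{i1}-(\mu_{i1}/\mu_{21})x_{21}$ is cut at $n$, and $x_{i1}-(\lambda_{i1}/\lambda_{ij})x_{ij}$ is cut at $1$. By Lemma 1, both ratios lie in $[1/H,H]$. Define

$$y_i=\frac{\mu_{21}}{\mu_{i1}}\,x_{i1},\qquad y_{ij}=\frac{\mu_{21}}{\mu_{i1}}\,\frac{\lambda_{i1}}{\lambda_{ij}}\,x_{ij}.$$

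The vectors $y_2,\dots,y_n$ all have the same component at $a'_1$. The vectors $y_i$ and $y_{ij}$ have the same component at $a_i$.

Use the Euclidean norm $\|\theta p+v\|^2=\theta^2+|v|^2$, in which $\|y_i\|^2\le2H^2$. Put $\varepsilon=(1-r)/(4H^2)$ and $q=\lceil 8H^2/\varepsilon^2\rceil$. Color each pair $\{i,i'\}\subset\{2,\dots,n\}$ by $\lfloor\|y_i-y_{i'}\|^2/\varepsilon^2\rfloor$. The number of colors is bounded in terms of $r$. For large $n$, Ramsey's theorem gives $2q+1$ indices whose squared distances all lie in one interval $[D,D+\varepsilon^2]$, with $0\le D\le8H^2$.

Let $U$ be the first $q$ of these indices, $t$ the middle one, and $V$ the last $q$. Put

$$e=\frac1q\sum_{i\in U}y_i-\frac1q\sum_{i\in V}y_i,\qquad x=e+\frac1q\sum_{i\in V}y_{it}.$$

The components of $x$ cancel at $a'_1$ and at each $a_i$ with $i\in V$. Hence $x$ is cut at $t$.

The quantity $\|e\|^2$ is the mean squared distance over $U\times V$, minus half the corresponding means over $U\times U$ and $V\times V$. Therefore

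$$\|e\|^2\le D+\varepsilon^2-(1-1/q)D\le2\varepsilon^2 .$$

Writing $e=e_0p+e'$ with $e'\in p^\perp$, we obtain $|e_0|+|e'|\le2\varepsilon$. The other term of $x$ has the form $\theta p+v$, with $\theta\ge H^{-2}$ and $|v|\le r\theta$. It follows that

$$\theta+e_0-|v+e'|\ge(1-r)H^{-2}-2\varepsilon>0 .$$

So $x$ is negative, a contradiction. ∎

With a single sliding gap, nothing forces the negative vectors to stay near a center. With two gaps, we will show that averaging over the choices at one of them produces the situation of Lemma 3 for the other. Which gap plays which role depends on the network.

**Lemma 4** *There is an integer $s\ge2$ such that no symmetric network has disjoint sets of neurons $F$, $A=\{a_1,\dots,a_s\}$, $A'=\{a'_1,\dots,a'_s\}$, $C=\{c_1,\dots,c_s\}$ and $C'=\{c'_1,\dots,c'_s\}$ with both of the following properties.*

1. *For every $t\in\{1,\dots,s\}$, the sets $F\cup A_{\le t}\cup A'_{\ge t}\cup C\cup C'$ and $F\cup A\cup A'\cup C_{\le t}\cup C'_{\ge t}$ are permitted. Here subscripts restrict the indices.*

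2. *The set $F\cup\{a_i,a'_j,c_k,c'_l\}$ is forbidden whenever $j<i$ and $l<k$.*

**Proof:** Put $r=(1-\frac12 10^{-12})^{1/2}$ and $m=\max(n(r),6)$. Choose $s$ so that every coloring of the 6-subsets of $\{1,\dots,s\}$ with 81 colors has a monochromatic subset of size $2m$. Suppose that the network exists.

For $j<i$ and $l<k$, choose a negative vector $u(i,j,k,l)$ supported in $F\cup\{a_i,a'_j,c_k,c'_l\}$. Vectors with the same $k$ are supported in $F\cup A\cup A'\cup C'\cup\{c_k\}$. This set is critical, since deleting $c_k$ leaves a permitted set. The same reasoning applies to a common $i$, $j$ or $l$. So whenever $u$ and $u'$ differ in just one index, we can join them by an edge and give it the finite *length* $\log|Q(u,u')|$. Lengths may have either sign.

**Step 1: finding a longest direction.** Form a *square* by letting one of $i,j$ and one of $k,l$ take two values each, with the other two indices fixed. There are four types of square, according to which indices vary. The *excess* of a square is the total length of the two sides along which $k$ or $l$ varies, minus the total length of the other two sides. Each corner lies on one side of each kind, so rescaling the vectors does not change the excess.

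Three numbers $t_1<t_2<t_3$ specify one way to vary $i$, namely $j=t_1$ and $i\in\{t_2,t_3\}$. They also specify one way to vary $j$, namely $j\in\{t_1,t_2\}$ and $i=t_3$. A 6-subset therefore specifies one square of each type, if its first three elements are used for $i,j$ and its last three for $k,l$. Color the subset by the signs of the four excesses, each sign being $-$, $0$ or $+$. Let $X$ and $Y$ be the lower and upper halves of a monochromatic set of size $2m$. Among squares with $i,j\in X$ and $k,l\in Y$, the sign of the excess depends only on the type.

Choose $j_1<j_2<i_1<i_2$ in $X$ and $l_1<l_2<k_1<k_2$ in $Y$. The sixteen corresponding vectors form a four-dimensional cube. Let $L_i,L_j,L_k,L_l$ be the total lengths of its eight edges in each of the four directions.

The hypotheses are unchanged by exchanging $(A,A')$ with $(C,C')$. They are also unchanged by exchanging $C$ with $C'$ while reversing their indices. We may therefore assume that $L_l$ is largest, since the relative order of $X$ and $Y$ will not be used again. Now $L_l-L_i$ is the sum of the excesses of the four squares of type $(i,l)$ in the cube, and these excesses have a common sign. The same holds for $L_l-L_j$. Hence *all squares of types $(i,l)$ and $(j,l)$ with indices in $X$ and $Y$ have nonnegative excess.*

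**Step 2: choosing a center.** Fix $k=\max Y$, and restrict $l$ to five smaller elements of $Y$. For a pair $\sigma=(i,j)$ with $j<i$ in $X$, write $u_\sigma^l=u(i,j,k,l)$. All these vectors are supported in the critical set

$$T=F\cup\{a_i,a'_i:i\in X\}\cup C'\cup\{c_k\}.$$

Let $\sigma_0=(\max X,\min X)$. By Lemma 1, we can choose a center $p$ and normalize all the vectors as $u_\sigma^l=p+v_\sigma^l$ so that

$$\sum_l v_{\sigma_0}^l=0. \tag{3}$$

For normalized vectors $u=p+v$ and $u'=p+v'$, put

$$\rho(u,u')=\sqrt{-Q(u,u')}=\sqrt{1-Q(v,v')}<\sqrt2 .$$

This function satisfies the triangle inequality. Indeed, with $\delta=\sqrt{1-|v|^2}$ and $\delta',\delta''$ defined likewise, we have $2\rho(u,u')^2=|v-v'|^2+\delta^2+\delta'^2$. Taking Euclidean norms in

$$(v-v'',\delta,\delta'')=(v-v',\delta,0)+(v'-v'',0,\delta'')$$

gives $\rho(u,u'')\le\rho(u,u')+\rho(u',u'')$.

If $\sigma$ and $\tau$ differ in one index and $l\ne l'$, Step 1 says that

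$$\rho(u_\sigma^l,u_\tau^l)\,\rho(u_\sigma^{l'},u_\tau^{l'})\le\rho(u_\sigma^l,u_\sigma^{l'})\,\rho(u_\tau^l,u_\tau^{l'}). \tag{4}$$

**Step 3: the center serves every pair.** Call $\sigma$ *$\varepsilon$-tight* on a set $\Lambda$ of values of $l$ if $\rho(u_\sigma^l,u_\sigma^{l'})\le\varepsilon$ for all distinct $l,l'\in\Lambda$. Suppose this holds with $\varepsilon\le1$, and let $\tau$ differ from $\sigma$ in one index. For distinct $l,l'\in\Lambda$, the right side of Eq. (4) is at most $4\varepsilon$. So at most one $l\in\Lambda$ has $\rho(u_\sigma^l,u_\tau^l)>2\sqrt\varepsilon$. By the triangle inequality, $\tau$ is $5\sqrt\varepsilon$-tight on the remaining values.

Any pair $\sigma=(i,j)$ reaches $\sigma_0$ in at most two such moves, by way of $(\max X,j)$. If $\sigma$ were $10^{-6}$-tight on all five values, then $\sigma_0$ would be $\sqrt{1/8}$-tight on three of them. The corresponding three vectors $v_{\sigma_0}^l$ would have pairwise inner products at least $\frac78$, so their sum would have squared norm at least $6\cdot\frac78>4$. But by Eq. (3), their sum is minus the sum of the other two vectors, which has norm less than 2.

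Thus for every $\sigma$ there are $l\ne l'$ with $\rho(u_\sigma^l,u_\sigma^{l'})>10^{-6}$. The midpoint $x_\sigma=\frac12(u_\sigma^l+u_\sigma^{l'})$ is normalized, and

$$-Q(x_\sigma)\ge\tfrac12\rho(u_\sigma^l,u_\sigma^{l'})^2>\tfrac12 10^{-12}.$$

Its radius is therefore at most $r$. It vanishes on $A\cup A'$ except at $a_i$ and $a'_j$. After renumbering $X$, the set $T$ and the vectors $x_\sigma$ contradict Lemma 3. ∎

**Proof of Theorem 2:** Take $s$ from Lemma 4, and suppose that all groups of width $d$ are permitted. Let $h\ge1$ be an integer such that

$$2sh\le g+1,\qquad 2(g+1+sh)<N. \tag{5}$$

We claim that some permitted set has width at least $d+h$. Number the ring $1,\dots,N$, put $M=g+1+sh$, and set

$$a_i=ih,\quad a'_j=g+1+jh,\quad c_k=M+kh,\quad c'_l=M+g+1+lh,\quad F=\{2M+1,\dots,N\}.$$

The sets $A,A',C,C',F$ are nonempty and disjoint, and they occur in this order. Each set in property 1 of Lemma 4 has a step of $g+1$, either from $a_t$ to $a'_t$ or from $c_t$ to $c'_t$. These sets are therefore permitted. By the lemma, some set $S=F\cup\{a_i,a'_j,c_k,c'_l\}$ with $j<i$ and $l<k$ must be permitted too.

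In $S$, the steps from $a_i$ to $a'_j$ and from $c_k$ to $c'_l$ are at most $g+1-h$. Every other step is at most $(2s-1)h\le g+1-h$. Hence $S$ has width at least $d+h$, as claimed.

Now take $\Delta=37(2s+3)$, and note that $d-N/2=N/2-g$.

- For statement 2, let $h=\lfloor\min(d-N/2,g)/\Delta\rfloor$. If $h=0$, any group will do. Otherwise $g\ge\Delta h$ and $N\ge2g+2\Delta h$, which imply Eq. (5).
- For statement 1, we have $g\ge2$ and $N\ge2g+2\Delta$. If $g\ge2s$, then Eq. (5) holds with $h=1$, and there is a spurious permitted set. If $g<2s$, then $N\ge74(2s+3)\ge73(g+3)$, and Lemma 2 applies. ∎

## 4 Rotation-invariant weights

The groups are invariant under rotation of the ring, but the seam in Eq. (2) is not. Call a network *rotation-invariant* if $W_{ij}$ depends only on $i-j$ modulo $N$. The ring network of [2] has this property.

**Theorem 3** *If $N/3+3\le d\le2N/3-2$, no globally stable, symmetric, rotation-invariant network stores width $d$. For sufficiently large $N$, the same holds whenever $N/3+3\le d\le N-2$.*

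**Proof:** The second statement follows from the first and Theorem 2. For the first, suppose that such a network exists, and put $w=\min(d-1,g)$. Then $N/3+2\le w\le(N-1)/2$, and in particular $N\ge15$. Call three neurons a *triangle* if all their steps are at most $w$. A triangle is forbidden, and its pairs are permitted.

Suppose that $T$ is forbidden while $T\setminus\{u\}$ and $T\setminus\{v\}$ are permitted. Then $x_ux_v$ has the same sign for all negative vectors $x$ supported in $T$. This is because the normalized vectors form a convex set on which neither component vanishes. In this way each side of a triangle receives a sign, and the product of the three signs is $+1$.

The sign of the side from $u$ clockwise to $v$ does not depend on the third neuron $t$. Indeed, the possible values of $t$ form an arc. If both $t$ and $t+1$ are possible, then $\{v,t,t+1\}$ and $\{t,t+1,u\}$ lie in groups, and the preceding paragraph applies to $\{u,v,t,t+1\}$. By rotation invariance, the sign is a function $\chi(e)$ of the step $e=v-u$ alone.

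If a triangle has a step $e\equiv N \pmod 2$, then there is also a triangle with steps $e,\frac{N-e}2,\frac{N-e}2$. Hence $\chi(e)=+1$. Write $N$ as a sum of three integers that have the parity of $N$ and differ by at most 2. They are positive and at most $N/3+4/3\le w$, so they are the steps of a triangle with three positive signs. This triangle supports a vector $x\ge0$ with $Q(x)<0$, which contradicts global stability. ∎

## 5 Examples

**Fifteen neurons** For $N=15$, the rule of [2] stores widths up to 5. At width 6 it permits the five spurious sets $\{i,i+5,i+10\}$. In the network of Eq. (2), each of these triples has one side across the seam and is forbidden. That construction stores every width up to 8.

**Almost the whole ring** The restriction $d\le N-2$ in Theorem 2 is necessary. Width $N$ is stored by $W=0$. For width $N-1$, connect neuron 0 to every other neuron by mutual inhibition of strength $(N-\frac32)^{-1/2}$, and set all other weights to zero. By taking a Schur complement, a set $S$ is forbidden exactly when $0\in S$ and $|S|-1\ge N-\frac32$. The only such set is the whole ring. In contrast, Lemma 2 shows that no symmetric network stores width $N-2$ once $N\ge365$.

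**One-way inhibition** The assumption that $W$ is symmetric is also necessary. For general $W$, a set $S$ is permitted exactly when all eigenvalues of $K_S$ have positive real part [5, Theorem 1]. Given $1\le d\le N-1$, let each neuron inhibit the next $g$ neurons clockwise with strength $N$. Then $K=I+NE$, where $E$ is a zero-one matrix with zero diagonal.

If $S$ has a step of at least $g+1$, list its members starting after that step. In this order $K_S$ is triangular with unit diagonal, so $S$ is permitted. Otherwise the graph of $E_S$ contains a directed cycle, and $E_S$ has a real eigenvalue of at least 1. Since its trace is zero, another eigenvalue has real part at most $-1/(N-1)$, and $S$ is forbidden. This network therefore stores width $d$. We make no claim that its trajectories converge.

## 6 Discussion

For large rings and widths up to $N-2$, there are two limits. Globally stable symmetric networks that respect rotations reach one third of the ring, and the rule of Xie, Hahnloser and Seung is within two neurons of the best of them. General symmetric networks reach one half, and lateral inhibition with three synaptic values is within an additive constant of the best of them. Excitatory connections and unlimited precision can add at most that constant.

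The same two fractions appear in topology. The subsets of groups form a nerve complex of circular arcs, and the permitted sets of [2] form the associated clique complex. As the width grows, these cease to be homotopy equivalent to a circle at one half and one third, respectively [10]. Our obstruction uses a different feature of one half: beyond it, there is room for two gaps to slide independently. Lemma 4 does not mention the ring, and applies to any family of groups that contains this pattern.

We have not determined the best value of $\Delta$. The value given by the proof is enormous, and the widths between $(N+1)/2$ and $N/2+\Delta$ are in general left undecided. It would be interesting to know whether a small constant suffices, so that the limit of one half is already visible in rings of modest size.
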